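\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\Poi}{\mathbf{\Pi}}
\newcommand{\idle}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\textbf{Constant Slowdown for Repeated Balls-into-Bins\\ on Regular Graphs, under Every Queueing Strategy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process on a graph, balls perform random walks, but each non-empty node forwards exactly one ball per round. A queueing strategy decides which one. We allow any strategy, including an adversary that sees the whole past, though not the future random choices.

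\smallskip
We prove that, on every connected regular graph with $n$ nodes, starting with $\bigO(1)$ balls per node, with high probability (w.h.p.) every ball completes $k$ steps within $\bigO(k+\log^{10}n)$ rounds, for all $k$. The same holds on strongly connected regular digraphs of degree at least two. Moreover, from \emph{any} placement of $n$ balls on these graphs, every ball visits all nodes within $\bigO(H\log n)$ rounds w.h.p., where $H$ is the maximum hitting time of a single walk. This is tight on every connected undirected regular graph: with one ball per node, it takes that long even without queues.
\end{abstract}

\section{Introduction}

The \emph{repeated balls-into-bins} process on a graph runs as follows. Each of the $n$ nodes is a bin, and $m$ balls are placed in the bins. In every round, each non-empty bin selects one of its balls and sends it to a random neighbor. The route of each ball is thus a random walk, but the ball advances along it only when it is selected. The \emph{progress} of a ball is the number of steps it has made. The \emph{parallel cover time} is the first round by which every ball has visited every bin. We ask how much the queues cost, compared with walks that never wait.

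Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP} studied the process as a protocol for parallel resource assignment. On the complete graph with $m=n$, they showed that the maximum load stabilizes at $\bigO(\log n)$. Under the FIFO strategy, this gives progress $\Omega(t/\log n)$ in $t$ rounds and parallel cover time $\bigO(n\log^2 n)$. Los and Sauerwald~\cite{LS23} later proved that the cover time is $\Theta(m\log m)$ for $n\leq m\leq\mathrm{poly}(n)$, again for FIFO on the complete graph. On general regular graphs, the best published guarantee we know of comes from the load bound of~\cite{BCNPS}, and it gives FIFO progress of order about $\sqrt t$. The resulting weak bounds on the cover time are one of the reasons given in~\cite{BCNPP} for studying these graphs.

To obtain better ones, it is conjectured in~\cite{BCNPP} that the maximum load stays logarithmic on all regular graphs. Bounding each waiting time by the maximum load, however, loses a logarithmic factor. It also says nothing about strategies such as LIFO or fixed priorities, under which a ball can wait indefinitely in a queue of length two. We make no claim about that conjecture, and we bound the progress directly.

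\medskip\noindent\textbf{Our Results.}
A \emph{strategy} is any rule that selects one ball in each non-empty bin, using the whole history of the system and its own random coins. It does not see the outcomes of future moves. Our upper bounds hold for every strategy, with constants that do not depend on the strategy or on the graph.

The main result is that congestion slows the walks down by only a constant factor, up to a polylogarithmic additive delay. On every connected regular graph, starting with $\bigO(1)$ balls per bin, w.h.p.
\[
\text{every ball completes $k$ steps within } \bigO(k+\log^{10}n) \text{ rounds, for all $k$}
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:graphs}). The proof does not use reversibility. It therefore covers strongly connected regular digraphs of degree at least two. It also covers every connected graph of minimum degree at least two when the queues are on the directed edges, as in the CONGEST model.

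We then consider arbitrary initial configurations. Let $H$ be the maximum hitting time of a single walk. For $m=n$, on the same regular graphs and digraphs, the parallel cover time is $\bigO(H\log n)$ w.h.p.\ (Theorem~\ref{thm:cover}). In the undirected case there is a matching lower bound from one ball per bin. The worst-case cover time is thus $\Theta(n\log n)$ on regular expanders and hypercubes, $\Theta(n\log^2n)$ on the square torus, and $\Theta(n^2\log n)$ on the ring. With Metropolis routing we get $\bigO(n^2\log n)$ on \emph{every} connected graph. For $m\geq n$ the bound becomes $\bigO((m/n)^2H\log m)$, and the quadratic dependence on $m/n$ is necessary for some strategies.

Some assumption on the routing is needed. On the star, with simple random walks and one ball per node, the center holds $n-1$ balls at all times after the first round, so one of them can be starved forever. The same happens on the directed cycle with one ball per node and one extra ball.

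\medskip\noindent\textbf{Related Work.}

\smallskip\noindent - \emph{Repeated Balls-into-Bins.}
Besides the results above, \cite{LS23} determines the maximum load on the complete graph for $n\leq m\leq \mathrm{poly}(n)$. Cancrini and Posta~\cite{CP19,CP20} study propagation of chaos and mixing there. The first step of our Lemma~\ref{lem:idle} compares a bin with one that is fed by all its neighbors in every round, as is done in~\cite{BCNPS,LS23}.

\smallskip\noindent - \emph{Parallel Walks and Packet Routing.}
The standard bound for running $\deg(v)$ walks of length $k$ from each node $v$ in CONGEST is $\bigO(k\log n)$ rounds~\cite{DNPT13,GKS17}. Ours is smaller once $k=\omega(\log^9n)$. For prescribed edge-simple paths, schedules of length $\bigO(\text{congestion}+\text{dilation})$ exist~\cite{LMR94}, and a specially designed local protocol achieves this up to a polylogarithmic additive term~\cite{OR97}. In our setting the routes are random, but the schedule is chosen by an adversary.

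\smallskip\noindent - \emph{Queueing Theory.}
We borrow several ideas. The monotonicity of the stack construction is standard~\cite{DF91,BF94}. Lemma~\ref{lem:last} is in the spirit of known conservation laws and concavity results for throughput~\cite{SY88,SY92}, and its ball of lowest priority is the second-class particle of interacting particle systems. Lemma~\ref{lem:ps} adapts to our process the comparison between unit-time servers and processor sharing of~\cite{ST94,HW95}. To our knowledge, the concentration bound of Lemma~\ref{lem:conc} and the passage from idle slots to individual progress in Section~\ref{sec:probe} are new.

\section{Constant slowdown of repeated balls-into-bins}\label{sec:main}

The bins are the elements of $[n]$. A ball released by bin $u$ moves to bin $v$ with probability $P(u,v)$, where $P$ is always a \emph{doubly stochastic} matrix. A configuration $\q$ is a row vector of loads, and $\unit_x$ is the configuration with a single ball, in bin $x$. Round $t\geq1$ takes the configuration $\Q^{(t-1)}$ to $\Q^{(t)}$. The law of the load process does not depend on the strategy.

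A \emph{slot} is a pair $(v,t)$ of a bin and a round. It is \emph{idle} if $Q_v^{(t-1)}=0$, and $\idle(\q)$ denotes the random set of idle slots of the process started from $\q$. We write $N_v(t)$ for the number of balls released by $v$ in the first $t$ rounds, and $I_v(t)=t-N_v(t)$ for the number of its idle slots. For an interval $J$ of rounds, $I_v(J)$ counts the idle slots of $v$ in $J$. Finally, let
\[
G_t=\max_{x,v}\sum_{r=0}^{t-1}P^r(x,v).
\]
Logarithms are natural. ``W.h.p.'' means with probability at least $1-n^{-c}$ for any fixed $c$ and all large $n$, where hidden constants may depend on $c$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\beta>0$ such that, for all integers $a,c\geq1$, the following holds for some $C=C(a,c)$ and all large $n$. Let $P$ be doubly stochastic with all entries at most $1/2$. Start the process with at most $a$ balls per bin, under any strategy. If
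\[
C\,G_t\log^5n\leq t\leq n^c,
\]
then with probability at least $1-n^{-c}$ every ball makes at least $\beta t/a^2$ steps in the first $t$ rounds.
\end{theorem}

On connected regular graphs $G_t=\bigO(\sqrt t+t/n)$ (Appendix~\ref{app:green}), so the lower bound on $t$ holds from $t=\Theta(\log^{10}n)$ on.

\subsubsection*{Overview of the analysis}

The route of a ball affects the other balls, and through them its own later delays. Our first task is to remove this feedback. The proof has three steps.

\smallskip\noindent\emph{i)} In expectation, the worst thing a strategy can do to a ball is to serve it last. Such a ball does not affect the others, and it moves in their idle slots as follows.

\begin{center}
\fbox{\begin{minipage}{14.5cm}
{\sc Probe.} Given a set $E$ of slots, an interval $J$ of rounds and a starting bin $x$:\\
- draw a walk $\gamma_0=x,\gamma_1,\dots$ with transition matrix $P$, independently of $E$;\\
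- in each round $s\in J$, make the next step of the walk if and only if $(u,s)\in E$, where $u$ is the current bin.
\end{minipage}}
\end{center}

\noindent\emph{ii)} In every sufficiently long time-window, a constant fraction of the slots of each bin are idle. On the other hand, a large constant number of extra balls per bin would fill most of these slots. Both facts hold w.h.p., by a concentration bound that we prove by revealing the process one ball at a time.

\smallskip\noindent\emph{iii)} Many idle slots do not by themselves make a probe fast, because it might always arrive just too late. However, the extra balls do manage to fill those slots, and if they are served last then none of them is faster than a probe. So probes are fast on average. Reversing time turns this into a statement about every single bin, which we can iterate over consecutive windows.

\subsection{Probes and the last ball in line}

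We use three equivalent ways of generating the moves.

\smallskip\noindent - \emph{Paths.} Each ball has its own independent walk, which is revealed as the ball advances.

\smallskip\noindent - \emph{Arrows.} Each slot $(u,s)$ has an independent arrow with law $P(u,\cdot)$, which the ball released in that slot follows. With the arrows fixed, a round is a monotone map on configurations. In this coupling,
\begin{equation}\label{eq:attr}
\q\leq\q'\quad\Longrightarrow\quad\idle(\q')\subseteq\idle(\q).
\end{equation}

\noindent - \emph{Stacks.} Each bin $u$ has an infinite stack of independent samples from $P(u,\cdot)$, and its $j$-th release uses the $j$-th entry. We let $R_{uv}(j)$ be the number of entries equal to $v$ among the first $j$.

\smallskip
We also need to close slots and to add balls. Fix a set $E$ of slots and finitely many balls, each born in a given bin at a given time. In a \emph{run on $E$}, a bin may release one ball in each of its slots in $E$, and none in other slots. Decisions may depend on the past and on independent randomness. The run is \emph{greedy} if a non-empty bin never skips a slot of $E$.

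\begin{lemma}\label{lem:mono}
For every $v$ and $t$, the expectation of $N_v(t)$ in any run on $E$ is at most its expectation in a greedy run on $E$. The latter is the same for all greedy runs, and it does not decrease when slots or balls are added.
\end{lemma}
\begin{proof}
Use stacks, and let $A_v(s)$ be the number of balls born in $v$ up to time $s$. A greedy run satisfies
\begin{equation}\label{eq:rec}
N_v(s)=\min\Big\{N_v(s-1)+\mathbf 1_{(v,s)\in E},\ \ A_v(s-1)+\sum_uR_{uv}\big(N_u(s-1)\big)\Big\},
\end{equation}
and every run satisfies the same relation with $\leq$ in place of equality. The right-hand side is monotone in $N(s-1)$, in $A$ and in $E$. The claims follow by induction on $s$.
\end{proof}

Given $E$, we say that a sequence of bins $(y_1,\dots,y_l)$ \emph{fits in $J$} if there are rounds $s_1<\dots<s_l$ in $J$ with $(y_i,s_i)\in E$ for all $i$. A probe makes each step as early as possible, so it makes at least $l$ steps exactly when $(\gamma_0,\dots,\gamma_{l-1})$ fits in $J$. Its expected number of departures from $v$ is therefore
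\begin{equation}\label{eq:w}
w_v(E,J,x)=\sum_{l\geq1}\Pr_x\big(\gamma_{l-1}=v,\ (\gamma_0,\dots,\gamma_{l-1})\text{ fits in }J\big).
\end{equation}
This is non-decreasing in $E$ and at most $\sum_{r<|J|}P^r(x,v)$.

For the original process started from $\q$, define
\[
F_{v,t}(\q)=\E N_v(t),\qquad U_t(\q)=\sum_vF_{v,t}(\q),\qquad W_t(\q,x)=U_t(\q+\unit_x)-U_t(\q).
\]

\begin{lemma}\label{lem:last}
\emph{(a)} We have $F_{v,t}(\q+\unit_x)-F_{v,t}(\q)=\E\,w_v(\idle(\q),(0,t],x)$. Hence $W_t(\q,x)$ is the expected number of steps made in $t$ rounds by a probe on $\idle(\q)$ started at $x$, and it is non-increasing in $\q$.

\emph{(b)} Start from $\q+\unit_x$ and mark a ball in $x$. Under any strategy, its expected progress in $t$ rounds is at least $W_t(\q,x)$. Equality holds if it is always served last.
\end{lemma}
\begin{proof}
Suppose the marked ball is served only when it is alone in its bin. Then the other balls evolve as the process started from $\q$, and the marked ball is a probe on their idle slots. This gives the identity in (a) and the equality in (b). Monotonicity in $\q$ follows from~\eqref{eq:attr}.

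Under any strategy, the expected total progress of all the balls is $U_t(\q+\unit_x)$. The unmarked balls, viewed alone, form a run from $\q$ that may skip slots. Here the path of the marked ball is part of the independent randomness. By Lemma~\ref{lem:mono}, their expected total progress is at most $U_t(\q)$. Subtracting gives (b).
\end{proof}

\subsection{On the number of idle slots}

\begin{lemma}\label{lem:idle}
Let all entries of $P$ be at most $1/2$, and let the initial configuration, possibly random, have mean $\bar\q$. For all integers $L\geq1$ and $j\geq0$, and every bin $v$,
\[
\E I_v(jL)\geq \frac{j\sqrt L}{7}-\sum_{r=0}^{j-1}(\bar\q P^r)_v .
\]
\end{lemma}
\begin{proof}
Let $Z$ be the number of arrows pointing to $v$ in the rounds $(s,s+L]$. It is a sum of independent indicators, with mean $L$ and variance
\[
\sigma^2=L\sum_uP(u,v)(1-P(u,v))\geq L/2 .
\]
Its fourth central moment is at most $3\sigma^4+\sigma^2\leq5\sigma^4$. H\"older's inequality gives $\E|Z-L|\geq\sigma^3/\sqrt{5\sigma^4}$, so
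\[
\E(L-Z)^+=\tfrac12\E|Z-L|\geq\sqrt L/7 .
\]
In these rounds $v$ releases at most $\min\{L,Q^{(s)}_v+Z\}$ balls. Hence $I_v((s,s+L])\geq(L-Z)^+-Q_v^{(s)}$.

Let $\mathbf i(s)$ be the row vector with entries $\E I_v(s)$. Counting arrivals and departures, and using $\mathbf 1P=\mathbf 1$, we get $\E\Q^{(s)}=\bar\q+\mathbf i(s)-\mathbf i(s)P$. Therefore
\[
\mathbf i(s+L)\geq\mathbf i(s)+\frac{\sqrt L}{7}\mathbf 1-\E\Q^{(s)}=\mathbf i(s)P+\frac{\sqrt L}{7}\mathbf 1-\bar\q .
\]
Iterating from $\mathbf i(0)=0$ proves the lemma.
\end{proof}

\subsection{Coupling with processor sharing}

We next show that enough balls leave few slots idle. Let $\theta\geq1$, and let $\eta_1,\dots,\eta_n$ be i.i.d.\ non-negative integer random variables with $\E\eta_u^p\leq p!\,\theta^p$ for all integers $p\geq1$. Let each bin $u$ throw $\eta_u$ new balls independently according to $P(u,\cdot)$. We call the resulting configuration a \emph{$\theta$-scatter}. We use two of them.

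\smallskip\noindent - The scatter $\Poi$ has $\eta_u$ Poisson with mean $1$, and $\theta=1$. Its loads are independent Poisson variables with mean $1$.

\smallskip\noindent - For real $b>0$, the scatter $\Y^b$ has $\Pr(\eta_u=k)=(1-\rho)\rho^k$ for $k\geq0$, where $\rho=b/(b+1)$. Each of its loads has mean $b$. We can take $\theta=b+1$, since $\eta_u$ is the integer part of an exponential variable with mean at most $b+1$.

\begin{lemma}\label{lem:ps}
The process started from $\Y^b$ satisfies $\E I_v(t)\leq t/(b+1)+b$ for all $v$ and $t$.
\end{lemma}
\begin{proof}
Fix $\mu>1$ and an integer $r\geq 2$, and consider the following continuous-time network. A bin with $k$ customers serves each of them at rate $1/k$. A visit to a bin consists of $r$ phases, and each phase requires an independent exponential amount of work with mean $\mu/r$. After the last phase the customer moves to the bin given by the next stack entry. Initially bin $u$ holds a geometric number $\eta_u$ of customers, as above, each in an independent uniform phase.

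This initial law is stationary~\cite{BCMP75}, as we now check. A state $\mathbf k=(k_{v,i})$, listing the number of customers in each bin and phase, has probability
\[
\pi(\mathbf k)=\prod_v(1-\rho)\Big(\frac\rho r\Big)^{k_v}\frac{k_v!}{k_{v,1}!\cdots k_{v,r}!},\qquad k_v=\sum_ik_{v,i}.
\]
If $k_{v,i}\geq1$, the probability flow out of $\mathbf k$ due to a completion at $(v,i)$ is
\[
\pi(\mathbf k)\cdot\frac r\mu\cdot\frac{k_{v,i}}{k_v}=\frac\rho\mu\,\pi(\mathbf k-\unit_{v,i}).
\]
The flow into $\mathbf k$ due to a customer entering $(v,i)$ is the same, because the routing between pairs (bin, phase) is doubly stochastic. So $\pi$ is stationary. Summing the flow for $i=r$ over all states shows that the number $D_v(t)$ of departures from $v$ up to time $t$ has mean $\rho t/\mu$.

Let $\mathcal A$ be the event that, for every customer, each of its first $t$ visits beginning after time $0$ requires at least one unit of work. On $\mathcal A$, these visits include all those that begin after time $0$ and end by time $t$. Take integers $0\leq s<s'\leq t$. The visits to $v$ that begin after $s$ and end by $s'$ receive less than $s'-s$ units of work in total. Hence, on $\mathcal A$,
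\begin{equation}\label{eq:ps}
D_v(s')\leq\eta_v+\sum_uR_{uv}(D_u(s))+s'-s-1 .
\end{equation}
Put $Y_v=\sum_uR_{uv}(\eta_u)$, $R'_{uv}(j)=R_{uv}(\eta_u+j)-R_{uv}(\eta_u)$ and $D'_v=(D_v-\eta_v)^+$. Then $(Y_v)_v$ has the law of $\Y^b$, and $R'$ describes fresh stacks independent of it. Inequality~\eqref{eq:ps} gives
\[
D'_v(s')\leq\min\Big\{s',\ \min_{0\leq s<s'}\Big[Y_v+\sum_uR'_{uv}(D'_u(s))+s'-s-1\Big]\Big\},
\]
where the first bound comes from the case $s=0$. Unrolling~\eqref{eq:rec} shows that our process, started from $(Y_v)_v$ with the stacks $R'$, satisfies this relation with equality. By induction, $N_v(t)\geq D'_v(t)$ on $\mathcal A$. Therefore
\[
\E N_v(t)\geq\rho t/\mu-b-\E[D_v(t)\mathbf 1_{\overline{\mathcal A}}].
\]
Now let $r\to\infty$. The work of a visit tends to $\mu>1$ in probability, so $\Pr(\overline{\mathcal A})\to0$. Moreover, $D_v(t)$ is bounded in $L^2$ uniformly in $r$: it is at most $\eta_v$ plus $1/r$ times the number of phases completed at $v$, and that number is dominated by a Poisson variable with mean $rt$. So the last term tends to $0$. Letting $\mu\downarrow1$ gives $\E N_v(t)\geq\rho t-b$.
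\end{proof}

\subsection{Concentration, one ball at a time}

A ball adds its own departures to $N_v(t)$, and it removes some departures of other balls by blocking them. Monotonicity implies that, at every moment, the expected future loss is at most the expected future gain. This is enough for concentration.

\begin{lemma}\label{lem:conc}
Start the process from a fixed configuration plus a $\theta$-scatter. For all $v$, $t\geq1$ and $x>0$,
\[
\Pr\big(|N_v(t)-\E N_v(t)|\geq x\big)\leq7\exp\Big(-\frac{x^2}{216\,\theta^2\,t\,G_t}\Big).
\]
\end{lemma}
\begin{proof}
Write $N=N_v(t)$, $G=G_t$ and $F=F_{v,t}$. We may assume $x\leq t$.

\smallskip\noindent\emph{The moves.} Condition on the initial configuration. Number the balls $1,\dots,m$, and let every bin serve its ball of smallest number. Let $\F_j$ be generated by the paths of the first $j$ balls, and let $E_j$ be the set of slots that they do not use. Then $E_j$ is $\F_j$-measurable, ball $j$ is a probe on $E_{j-1}$, and the later balls form a greedy run on $E_j$.

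Let $f_j(E)$ be the expected number of releases of $v$ up to round $t$ in a greedy run of the balls $j+1,\dots,m$ on $E$. Let $X_j$ be the number of departures of ball $j$ from $v$ up to round $t$, and let $Z_j=f_j(E_{j-1})-f_j(E_j)$. Since
\[
\E[N\mid\F_j]=X_1+\dots+X_{j-1}+f_j(E_{j-1})+X_j-Z_j,
\]
we have
\begin{equation}\label{eq:doob}
N-F(\Q^{(0)})=\sum_j\big(X_j-\E[X_j\mid\F_{j-1}]\big)-\sum_j\big(Z_j-\E[Z_j\mid\F_{j-1}]\big).
\end{equation}

Fix $j$. Let $E^s$ be $E_{j-1}$ minus the slots used by ball $j$ in the first $s$ rounds. Let $\xi_s$ indicate that ball $j$ departs from $v$ in round $s$, and let $\zeta_s=f_j(E^{s-1})-f_j(E^s)$, which is non-negative by Lemma~\ref{lem:mono}. Then $X_j=\sum_{s\leq t}\xi_s$ and $Z_j=\sum_{s\leq t}\zeta_s$. Both $\xi_s$ and $\zeta_s$ are measurable with respect to the $\sigma$-field $\mathcal G_s$ generated by $\F_{j-1}$ and the positions of ball $j$ up to time $s-1$. We claim that
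\begin{equation}\label{eq:key}
\E\Big[\sum_{r=s}^t\zeta_r\ \Big|\ \mathcal G_s\Big]\leq\E\Big[\sum_{r=s}^t\xi_r\ \Big|\ \mathcal G_s\Big]\leq G .
\end{equation}
The second inequality holds because the ball makes at most $t$ more steps. For the first, condition on $\mathcal G_s$ and consider a greedy run of the balls $j+1,\dots,m$ on $E^{s-1}$. Add a ball of top priority, born at time $s-1$ at the position of ball $j$. It moves as ball $j$ does from then on, and it leaves the slots $E^t$ to the others. Adding a ball does not decrease the expected number of releases, so
\[
\E\Big[\sum_{r=s}^t\xi_r+f_j(E^t)\ \Big|\ \mathcal G_s\Big]\geq f_j(E^{s-1}).
\]
This proves~\eqref{eq:key}.

Let $\mu_j=\E[X_j\mid\F_{j-1}]$. By~\eqref{eq:key} and Lemma~\ref{lem:kac}, the $p$-th moments of both $X_j$ and $Z_j$, given $\F_{j-1}$, are at most $p!\,G^{p-1}\mu_j$. So Lemma~\ref{lem:bern} applies to both sums in~\eqref{eq:doob}. Since $\sum_jX_j=N\leq t$, inequality~\eqref{eq:mgf} with $\lambda=-1/(4G)$ gives
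\[
\E\exp\Big(\frac{\sum_j\mu_j-2t}{8G}\Big)\leq1,\qquad\text{and so}\qquad\Pr\Big(\sum_j\mu_j>3t\Big)\leq e^{-t/(8G)} .
\]
Applying~\eqref{eq:tail} to each sum, with $\Lambda=3t$ and deviation $x/3$, we obtain
\[
\Pr\big(|N-F(\Q^{(0)})|\geq2x/3\big)\leq5e^{-x^2/(216\,tG)} .
\]

\noindent\emph{The initial configuration.} Let $g(y)=\sum_{r<t}P^r(y,v)$, so that $g\leq G$ and $\sum_yg(y)=t$. By Lemma~\ref{lem:last}(a), adding a ball at $y$ increases $F$ by an amount in $[0,g(y)]$. Reveal the batches of balls thrown by the bins $u=1,\dots,n$ in turn. Let $B_u$ be the conditional expectation, given the first $u$ batches, of the decrease in $F(\Q^{(0)})$ caused by deleting batch $u$. The $u$-th increment of the Doob martingale of $F(\Q^{(0)})$ is $B_u$ minus its conditional mean.

Now $B_u$ lies between $0$ and the sum of $g$ over the balls of batch $u$. Its conditional $p$-th moment is thus at most
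\[
\E\eta_u^p\cdot G^{p-1}(Pg)(u)\leq p!\,(\theta G)^{p-1}\cdot\theta(Pg)(u).
\]
Since $\sum_u(Pg)(u)=t$, inequality~\eqref{eq:tail} with $\Lambda=\theta t$ gives
\[
\Pr\big(|F(\Q^{(0)})-\E N|\geq x/3\big)\leq2e^{-x^2/(72\,\theta^2tG)} .
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Analysis of the probe}\label{sec:probe}

For the rest of Section~\ref{sec:main} we assume the hypotheses of Theorem~\ref{thm:main}. Let $\q$ be the initial configuration and $\idle=\idle(\q)$. Set
\[
\varepsilon=\frac1{4000a},\qquad b=\frac{16}\varepsilon,\qquad\alpha=\frac\varepsilon{2b},\qquad K=\Big\lceil\frac{64(c+3)\log n}{\alpha}\Big\rceil,\qquad T=\Big\lfloor\frac t{K^2}\Big\rfloor .
\]
Divide the first $K^2T$ rounds into $K$ \emph{blocks}, each made of $K$ \emph{windows} of $T$ rounds. Since $G_t\geq1$, we have $T\to\infty$ as $n\to\infty$.

We call a probability \emph{negligible} if it is at most $n^{-c'}$, where $c'$ can be made as large as we wish by increasing $C$. This property survives multiplication by a fixed power of $n$, and in particular union bounds over all bins and rounds. We have
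\[
\frac{T^2}{tG_t}\geq\frac{t}{4K^4G_t}\geq\frac{C\log^5n}{4K^4}.
\]
So Lemma~\ref{lem:conc} has the following consequence, for the process started from $\q+\Poi$ or from $\Y^b$:
\begin{equation}\label{eq:negl}
\Pr\big(|N_v(s)-\E N_v(s)|\geq\varepsilon T/8\text{ for some $v$ and some $s\leq t$}\big)\quad\text{is negligible.}
\end{equation}

Lemma~\ref{lem:idle} counts idle slots from time $0$ on, whereas we need them in every window. To pass from the first window to the others, we use the fact that the balls of $\Poi$ can be moved without changing the law of the configuration.

\begin{lemma}\label{lem:windows}
Except with negligible probability, $I_v(J)\geq\varepsilon T$ for every bin $v$ and every window $J$.
\end{lemma}
\begin{proof}
By~\eqref{eq:attr}, we may start the process from $\q+\Poi$. The mean loads are then at most $2a$. Lemma~\ref{lem:idle} with $L=(28a)^2$ gives $\E I_u(T)\geq2a\lfloor T/L\rfloor\geq5\varepsilon T$. By~\eqref{eq:negl}, except with negligible probability,
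\begin{equation}\label{eq:first}
N_u(T)\leq(1-4\varepsilon)T\quad\text{for all }u.
\end{equation}

Build a second system from the same initial configuration and the same stacks. First move the balls of $\Poi$, one after another, for $\ell=\lceil(1-3\varepsilon)T\rceil$ steps each, reading the stacks and ignoring the queues. Let $S_u$ be the number of entries read at $u$. Then run the ordinary process on the unread entries, and let $N'_v(s)$ count its releases.

The balls of $\Poi$ have performed independent walks, so their loads are again independent Poisson variables with mean $1$. The unread entries are independent of these walks. Hence $N'$ has the same law as $N$.

Let $V$ be the number of indices $r<\ell$ with $\gamma_r=u$. Then $\E S_u=\sum_x\E_xV=\ell$ and $\sum_x\E_xV^2\leq2\ell G_t$. For $\lambda>0$,
\[
\E e^{-\lambda S_u}=\exp\Big(\sum_x\E_x\big[e^{-\lambda V}-1\big]\Big)\leq\exp(-\lambda\ell+\lambda^2\ell G_t).
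\]
So $\Pr(S_u\leq\ell-\varepsilon T)\leq\exp(-\varepsilon^2T^2/(4\ell G_t))$, which is negligible. Together with~\eqref{eq:first}, this shows that $N_u(T)\leq S_u$ for all $u$, except with negligible probability.

As functions of $s$, both $N(T+s)$ and $S+N'(s)$ obey recursion~\eqref{eq:rec}, with all slots open and with the same stacks and births. If the first is at most the second at $s=0$, it remains so for all $s$. Since $N_v(T+s)\leq t$ for $s\leq t-T$, taking expectations gives
\[
\E N_v(T+s)\leq\ell+\E N_v(s)+1\qquad(0\leq s\leq t-T).
\]
Thus $\E I_v(J)\geq3\varepsilon T-2$ for every window $J$. Applying~\eqref{eq:negl} at the two ends of $J$ completes the proof.
\end{proof}

Call a window $J$ \emph{good} if $\sum_xw_v(\idle,J,x)\geq\alpha T$ for every bin $v$. This event depends only on the idle slots in $J$.

\begin{lemma}\label{lem:good}
Except with negligible probability, every window is good.
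\end{lemma}
\begin{proof}
Fix $v$ and $J=(s,s+T]$. At time $s$, add an independent copy of $\Y^b$. Give the new balls a fixed order of priority, below all the original balls, so that the latter are not affected. Let $I^+$ be the number of slots of $v$ in $J$ that remain idle.

The new balls depart from $v$ exactly $I_v(J)-I^+$ times during $J$. Each of them is a probe on a subset of $\idle$ that is independent of its own path. Each bin receives $b$ new balls in expectation, so the monotonicity of~\eqref{eq:w} gives
\begin{equation}\label{eq:fill}
I_v(J)-\E[I^+\mid\idle]\leq b\sum_xw_v(\idle,J,x).
\end{equation}

By~\eqref{eq:attr}, $I^+$ is stochastically dominated by $I_v(T)$ in the process started from $\Y^b$ alone. By Lemma~\ref{lem:ps}, the latter has mean at most $T/b+b\leq\varepsilon T/8$. So $\Pr(I^+>\varepsilon T/4)$ is negligible, by~\eqref{eq:negl}. By Markov's inequality, except with negligible probability,
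\[
\Pr(I^+>\varepsilon T/4\mid\idle)\leq\varepsilon/4,\qquad\text{and hence}\qquad\E[I^+\mid\idle]\leq\varepsilon T/2 .
\]
With Lemma~\ref{lem:windows}, the left-hand side of~\eqref{eq:fill} is then at least $\varepsilon T/2=b\alpha T$. A union bound over $v$ and $J$ completes the proof.
\end{proof}

The definition of a good window sums over the starting bin of the probe. The next lemma, in which the set of slots is fixed, gives a bound for each starting bin.

\begin{lemma}\label{lem:block}
Fix a realization of $\idle$ in which all windows of a block $B$ are good. For every bin $x$, a probe on $\idle$ started at $x$ at the beginning of $B$ makes at least $\alpha KT/4$ steps during $B$, in expectation.
\end{lemma}
\begin{proof}
The transpose $P^{\mathsf T}$ is stochastic. A \emph{backward probe} follows a walk $\gamma^*$ with matrix $P^{\mathsf T}$. It obeys the same rule as a probe, but it scans the rounds in decreasing order. It makes at least $l$ steps in an interval exactly when $(\gamma^*_{l-1},\dots,\gamma^*_0)$ fits in that interval. For every sequence of bins $y=(y_1,\dots,y_l)$,
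\begin{equation}\label{eq:rev}
\Pr_{y_1}\big((\gamma_0,\dots,\gamma_{l-1})=y\big)=\prod_{i<l}P(y_i,y_{i+1})=\Pr_{y_l}\big((\gamma^*_{l-1},\dots,\gamma^*_0)=y\big).
\end{equation}
By~\eqref{eq:w} and~\eqref{eq:rev}, $\sum_xw_v(\idle,J,x)$ is the expected number of steps made in $J$ by a backward probe started at $v$. In a good window this is at least $\alpha T$, whatever $v$ is.

Run a backward probe through the $K$ windows of $B$, from any bin. In each window it makes at most $T$ steps, and at least $\alpha T$ in conditional expectation. By Lemma~\ref{lem:chernoff}, it makes fewer than $l=\lceil\alpha KT/2\rceil$ steps with probability at most $e^{-\alpha K/8}$. Summing~\eqref{eq:rev} over the sequences that do not fit in $B$, we get
\[
\sum_x\Pr_x\big((\gamma_0,\dots,\gamma_{l-1})\text{ does not fit in }B\big)\leq ne^{-\alpha K/8}\leq\frac12 .
\]
So, from every $x$, the forward probe makes at least $l$ steps with probability at least $1/2$.
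\end{proof}

\subsection{Back to arbitrary strategies: Proof of Theorem~\ref{thm:main}}

Let $\mathcal H_i$ be the history up to the end of block $i$, and let $\mathcal E_i$ be the event that all windows of block $i$ are good. By Lemma~\ref{lem:good} and Markov's inequality, except with negligible probability,
\begin{equation}\label{eq:pred}
\Pr(\mathcal E_i\mid\mathcal H_{i-1})\geq1/2\qquad\text{for }i=1,\dots,K.
\end{equation}
Fix a ball, and let $\Delta_i\in[0,KT]$ be its progress during block $i$. Let $x$ be its position and $\Q$ the configuration at the start of that block. Given $\mathcal H_{i-1}$, the loads evolve as the process started from $\Q$. By Lemmas~\ref{lem:last} and~\ref{lem:block},
\[
\E[\Delta_i\mid\mathcal H_{i-1}]\geq W_{KT}(\Q-\unit_x,x)\geq W_{KT}(\Q,x)\geq\Pr(\mathcal E_i\mid\mathcal H_{i-1})\cdot\frac{\alpha KT}4 .
\]
Apply Lemma~\ref{lem:chernoff} to the variables $\Delta_i/(KT)$, with $p=\alpha/8$. The probability that~\eqref{eq:pred} holds and yet $\sum_i\Delta_i\leq\alpha K^2T/16$ is at most $e^{-\alpha K/64}\leq n^{-c-3}$.

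There are at most $an$ balls. So, for $C$ large enough, with probability at least $1-n^{-c}$ each of them makes at least
\[
\frac{\alpha K^2T}{16}\geq\frac{\alpha t}{32}=\frac{\varepsilon^2t}{1024}
\]
steps. As $\varepsilon=1/(4000a)$, this proves the theorem.\qed

\section{Parallel Resource Assignment}

We now view the balls as resources, each of which must visit every bin, and we allow any initial configuration. In this section $P$ is irreducible. For a single walk, let $\tau_v=\min\{r\geq0:\gamma_r=v\}$, and let $H=\max_{x,v}\E_x\tau_v$ be the maximum hitting time. The expected return time to any bin is $n$, so $H\geq n-1$.

\begin{theorem}\label{thm:cover}
There are absolute constants $C,\kappa>0$ such that the following holds. Let $n\geq4$, and let $P$ be an irreducible doubly stochastic matrix that is symmetric or has all entries at most $1/2$. Start from any configuration of $m$ balls, under any strategy, and let $a=\lceil m/n\rceil$. Fix a ball, a bin $z$ and a time $t\geq Ca^2H$. Then each of the events
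\begin{center}
``the ball has not visited $z$ by time $t$'' and ``its progress at time $t$ is less than $\kappa t/a^2$''
\end{center}
has probability at most $\exp(-\kappa t/(a^2H))$. In particular, the parallel cover time is $\bigO(a^2H\log(mn))$ w.h.p.
\end{theorem}

In the next two lemmas, $n$, $P$, $m$ and $a$ are as in the theorem.

\begin{lemma}\label{lem:total}
If $\q$ has at most $an$ balls, then $nt-U_t(\q)\geq nt/(200a)-anH$.
\end{lemma}
\begin{proof}
The left-hand side is $\sum_v\E I_v(t)$. If all entries of $P$ are at most $1/2$, sum Lemma~\ref{lem:idle} over $v$, with $L=(14a)^2$ and $j=\lfloor t/L\rfloor$. This gives at least $jan\geq nt/(196a)-an$.

If $P$ is symmetric, we use a potential on pairs of balls, as in~\cite{CTW93}. Let $\Gamma$ be the pseudo-inverse of $\mathrm{Id}-P$. The function $h(x)=\E_x\tau_v$ satisfies $(h-Ph)(x)=1-n\mathbf 1_{x=v}$. Hence $n\Gamma(x,v)$ is the average of $h$ minus $h(x)$, and $|\Gamma(x,v)|\leq H/n$.

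Let $m'\leq an$ be the number of balls, and let $\Phi$ be the sum of $\Gamma(x,y)$ over the positions $(x,y)$ of all ordered pairs of distinct balls. Then $|\Phi|\leq a^2nH$. If exactly one ball of a pair is released, the expected change of its term is
\[
(P\Gamma-\Gamma)(x,y)=1/n-\mathbf 1_{x=y}.
\]
If both are released, then $x\neq y$ and the expected change is
\[
(P\Gamma P-\Gamma)(x,y)=2/n-P(x,y).
\]
Consider a round with $k$ non-empty bins. Each of the $m'-k$ waiting balls shares its bin with exactly one released ball. So the expected change of $\Phi$ is at least
\[
\frac{2k(m'-k)}n-2(m'-k)+\frac{2k(k-1)}n-k=k\Big(1-\frac2n\Big)-\frac{2m'}n(n-k)\geq\frac n2-\frac{5a}2(n-k).
\]
Summing over $t$ rounds gives $2a^2nH\geq nt/2-(5a/2)\sum_v\E I_v(t)$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:speed}
For every configuration $\q$ of $m-1$ balls, every bin $x$ and every $t$,
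\[
\frac t{(400a)^2}-3H\leq W_t(\q,x)\leq\frac{64t}{a^2}+4H .
\]
\end{lemma}
\begin{proof}
If a sequence fits in an interval, so do its suffixes. Cutting the walk of a probe at its first visit to $y$ therefore gives
\begin{equation}\label{eq:lip}
W_t(\q',x)\leq H+W_t(\q',y)\qquad\text{for all }\q',x,y.
\end{equation}

\noindent\emph{Lower bound.} Let $b=400a$, and add the balls of $\Y^b$ to $\q$ one at a time. By Lemmas~\ref{lem:last}(a), \ref{lem:ps} and~\ref{lem:total},
\[
b\sum_yW_t(\q,y)\geq\E U_t(\q+\Y^b)-U_t(\q)\geq\E U_t(\Y^b)-U_t(\q)\geq n\Big(\frac tb-b-aH\Big).
\]
So some $y$ has $W_t(\q,y)\geq t/b^2-2H$, and~\eqref{eq:lip} gives the bound for every $x$.

\smallskip\noindent\emph{Upper bound.} If $a=1$, use $W_t\leq t$. Otherwise let $k=\lfloor(m-1)/2\rfloor\geq an/8$. By~\eqref{eq:lip}, moving one ball changes $U_t$ by at most $H$. So every configuration $\q'$ of $j$ balls has $|U_t(\q')-U_t(j\unit_1)|\leq jH$.

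The function $j\mapsto U_t(j\unit_1)$ is concave, by Lemma~\ref{lem:last}(a), and $\Y^{k/n}$ has $k$ balls in expectation. By Lemma~\ref{lem:ps} and Jensen's inequality, every $\q'$ with $k$ balls satisfies
\[
nt-\frac{n^2t}k-k\leq\E U_t(\Y^{k/n})\leq U_t(k\unit_1)+kH\leq U_t(\q')+2kH .
\]
Choose such a $\q'$ with $\q'\leq\q$. At least $k$ balls must be added to $\q'$ to reach $\q$, so
\[
k\min_yW_t(\q,y)\leq U_t(\q)-U_t(\q')\leq nt-U_t(\q')\leq\frac{n^2t}k+k+2kH .
\]
Dividing by $k$ and using~\eqref{eq:lip} proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $t_0=\lceil10(400a)^2H\rceil$. By Lemma~\ref{lem:speed}, we have $7H\leq W_{t_0}(\q,x)\leq C_0H$ for all $x$ and all $\q$ with $m-1$ balls, where $C_0$ is an absolute constant.

Let $\sigma$ be a stopping time of the path of the ball, with $\E\sigma\leq2H$. Let $p$ be the probability that the ball completes $\sigma$ steps within $t_0$ rounds. Modify the strategy so that the ball is served last once it has completed them. This does not change $p$. By Lemma~\ref{lem:last}(b), the expected progress of the ball in $t_0$ rounds is at least $7H$. By the equality case of the same lemma, applied from the time of the switch, it is at most $2H+pC_0H$. Hence $p\geq p_0:=5/C_0$, from every configuration and under every strategy.

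Now split the first $t$ rounds into $j=\lfloor t/t_0\rfloor$ periods of length $t_0$, and apply this to each period, conditionally on the past. Taking $\sigma=\tau_z$ shows that the ball misses $z$ with probability at most $(1-p_0)^j$. Taking $\sigma=\lceil H\rceil$ and using Lemma~\ref{lem:chernoff} shows that its progress is less than $p_0jH/2$ with probability at most $e^{-p_0j/8}$. The bound on the cover time follows by a union bound over the $mn$ pairs of a ball and a bin.
\end{proof}

\subsection{Tightness}

\begin{proposition}\label{prop:tight}
\emph{(a)} Let $P$ be irreducible and symmetric, and start with one ball per bin. Under every strategy, and even without queues, the parallel cover time is $\Omega(H\log n)$ w.h.p.

\emph{(b)} Let $P(u,v)=1/n$ for all $u,v$, so that $H=n$. Let $m\geq n$, and let one ball always be served last. For large $n$, the parallel cover time is $\Omega((m/n)^2\,n\log n)$ with probability at least $1/2$.
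\end{proposition}
\begin{proof}
(a) Let $\pi$ be the uniform distribution. We have $H\leq2\max_z\E_\pi\tau_z$ \cite[Lemma~10.2]{LPW09}, so we can fix $z$ with $\E_\pi\tau_z\geq H/2$. Let $s$ be the largest even integer not exceeding $H/4$. From $\E_\pi\tau_z\leq s+H\,\Pr_\pi(\tau_z>s)$ we get $\Pr_\pi(\tau_z>s)\geq1/4$.

Apply the spectral theorem to $P$ with row and column $z$ deleted. It gives a probability measure $\nu$ on $[-1,1]$ such that $\Pr_\pi(\tau_z>r)=\int\lambda^r\,d\nu(\lambda)$ for all $r\geq1$. As $s$ is even, Jensen's inequality yields $\Pr_\pi(\tau_z>js)\geq4^{-j}$. For $j=\lfloor\frac14\log_2n\rfloor$, this means $\sum_x\Pr_x(\tau_z>js)\geq\sqrt n$. The paths are independent, so with probability at least $1-e^{-\sqrt n}$ one of them avoids $z$ for $js=\Omega(H\log n)$ steps.

(b) Take $t=\lfloor a^2n\log n/1000\rfloor$. By Lemmas~\ref{lem:last}(b) and~\ref{lem:speed} and Markov's inequality, the last ball makes at least $\frac12n\log n$ steps in $t$ rounds with probability at most $0.128+o(1)$. By the coupon collector bound, its path covers all bins in fewer steps with probability $o(1)$.
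\end{proof}

FIFO needs only $\bigO(m\log m)$ rounds in the setting of (b)~\cite{LS23}. So the choice of strategy does matter when $m/n$ is large.

\subsection{Consequences for graphs}

In a \emph{$d$-regular digraph} all in-degrees and out-degrees equal $d$. Loops are allowed, but parallel arcs are not. This includes undirected regular graphs and the process of~\cite{BCNPP}.

In the \emph{edge model} on a simple undirected graph, the $n$ bins are the directed edges. A ball released by $(u,v)$ joins the queue of $(v,w)$, where $w$ is a uniformly random neighbor of $v$. This routing matrix is doubly stochastic. Starting with one ball per bin amounts to launching $\deg(v)$ independent walks from each node $v$ after the first round.

\begin{corollary}\label{cor:graphs}
The following hold under every strategy.

\emph{(a)} Consider simple random walks on a strongly connected $d$-regular digraph with $d\geq2$, or the edge model on a connected graph of minimum degree at least $2$. Start with $\bigO(1)$ balls per bin. Then w.h.p., simultaneously for all $k$, every ball completes $k$ steps within $\bigO(k+\log^{10}n)$ rounds.

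\emph{(b)} On any connected graph, use the Metropolis routing $P(u,v)=1/\max\{\deg u,\deg v\}$ along the edges, with the remaining probability on $P(u,u)$. From any configuration of $n$ balls, the parallel cover time is $\bigO(n^2\log n)$ w.h.p.
\end{corollary}
\begin{proof}
(a) In both models all entries of $P$ are at most $1/2$. By Lemma~\ref{lem:green}, we have $G_t\leq16\sqrt t+2t/n$ and $H\leq n^3$. For $C'$ a large constant and $C'\log^{10}n\leq t\leq n^4$, Theorem~\ref{thm:main} and a union bound over $t$ show that w.h.p.\ every ball has progress $\Omega(t)$ at every such time. For $t>n^4$, use Theorem~\ref{thm:cover}. Its failure probabilities, summed over all balls and all such $t$, add up to $e^{-\Omega(n)}$.

(b) The Metropolis matrix is symmetric and has $H=\bigO(n^2)$~\cite{NOSY10}, so Theorem~\ref{thm:cover} applies.
\end{proof}

The upper bounds remain valid if balls leave the system once they finish their task. Indeed, removing a ball has the same effect on the remaining ones as serving it after all of them, and the latter is a strategy.

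\subsubsection*{Adversarial model.}
Suppose that, at prescribed times at least $t_0=\Theta(a^2H)$ rounds apart, an adversary may also move all the balls as it pleases. Every interval of $2t_0$ rounds then contains $t_0$ consecutive rounds with no such fault between them. The bound $p\geq p_0$ holds from every configuration. So, under the hypotheses of Theorem~\ref{thm:cover}, the parallel cover time is still $\bigO(a^2H\log(mn))$ w.h.p.

\section{Conclusions and Open Questions}

We showed that, on connected regular graphs starting with a bounded number of balls per node, no queueing strategy slows any ball by more than a constant factor, up to a polylogarithmic additive delay. We also determined the order of the worst-case parallel cover time of $n$ balls on every such graph.

We do not believe that the term $\log^{10}n$ is tight, and for very short walks our bound does not improve on the earlier ones. A natural guess is that Theorem~\ref{thm:main} holds as soon as $t\geq CG_t\log n$. This would give $\bigO(k+\log n)$ rounds on expanders and $\bigO(k+\log^2n)$ on the ring.

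Our progress bounds count steps from time $0$. It would be interesting to prove linear progress in every window of polylogarithmic length, over a polynomially long period. Finally, for $m\gg n$, does FIFO have slowdown $\bigO(m/n)$ on every regular graph?

\bigskip
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}
\appendix

\section{Useful inequalities}

The following are standard. We include proofs of the exact forms that we use.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X_1,\dots,X_k\in[0,1]$ be adapted to $(\F_i)$. The probability that $\E[X_i\mid\F_{i-1}]\geq p$ for all $i$ and yet $\sum_iX_i\leq pk/2$ is at most $e^{-pk/8}$.
\end{lemma}
\begin{proof}
Since $2^{-x}\leq1-x/2$ on $[0,1]$, the variable $2^{-\sum_iX_i}\exp(\frac12\sum_i\E[X_i\mid\F_{i-1}])$ has mean at most $1$. On the stated event it is at least $e^{pk(1-\log2)/2}\geq e^{pk/8}$.
\end{proof}

\begin{lemma}[Kac--Khas'minskii moment bound]\label{lem:kac}
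Let $\zeta_1,\dots,\zeta_t\geq0$ be adapted to $(\mathcal G_s)$, with $\E[\sum_{r\geq s}\zeta_r\mid\mathcal G_s]\leq G$ for all $s$. Then $Z=\sum_s\zeta_s$ satisfies $\E Z^p\leq p!\,G^{p-1}\E Z$ for every integer $p\geq1$.
\end{lemma}
\begin{proof}
We have $Z^p\leq p!\sum_{s_1\leq\dots\leq s_p}\zeta_{s_1}\cdots\zeta_{s_p}$. Conditionally on $\mathcal G_{s_{p-1}}$, the sum over $s_p$ contributes a factor of at most $G$. Repeat this $p-1$ times.
\end{proof}

\begin{lemma}[Bernstein inequality]\label{lem:bern}
Let $X_1,\dots,X_k\geq0$ be adapted to $(\F_j)$. Suppose that $\E[X_j^p\mid\F_{j-1}]\leq p!\,G^{p-1}\mu_j$ for all integers $p\geq2$, where $\mu_j$ is $\F_{j-1}$-measurable. Let $D=\sum_j(X_j-\E[X_j\mid\F_{j-1}])$. Then
\begin{align}
\E\exp\Big(\lambda D-2G\lambda^2\sum_j\mu_j\Big)&\leq1&&\text{for }|\lambda|\leq1/(2G),\label{eq:mgf}\\
\Pr\Big(|D|\geq x,\ \sum_j\mu_j\leq\Lambda\Big)&\leq2e^{-x^2/(8G\Lambda)}&&\text{for }0<x\leq2\Lambda.\label{eq:tail}
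\end{align}
\end{lemma}
\begin{proof}
Expanding the exponential gives $\E[e^{\lambda X_j}\mid\F_{j-1}]\leq1+\lambda\E[X_j\mid\F_{j-1}]+2G\lambda^2\mu_j$. Using $1+y\leq e^y$ and multiplying over $j$ proves~\eqref{eq:mgf}. Markov's inequality with $\lambda=\pm x/(4G\Lambda)$ gives~\eqref{eq:tail}.
\end{proof}

\section{Estimates for a single walk}\label{app:green}

\begin{lemma}\label{lem:green}
In both models of Corollary~\ref{cor:graphs}(a), we have $G_t\leq16\sqrt t+2t/n$ and $H\leq n^3$.
\end{lemma}
\begin{proof}
In both models $P$ is irreducible and its positive entries are at least $1/n$. The expected return time to $u$ is $n$, and it is at least $P(u,y)\E_y\tau_u$. So $\E_y\tau_u\leq n^2$ whenever $P(u,y)>0$. Adding these bounds backwards along a directed path gives $H\leq n^3$.

\smallskip\noindent\emph{Regular digraphs.} Fix $v$, and let $g(x)=\sum_{r<t}P^r(x,v)$ have maximum $M=g(x_0)$. We have $\sum_xg(x)=t$ and $(g-Pg)(x)\leq\mathbf 1_{x=v}$. Hence
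\begin{equation}\label{eq:energy}
\sum_{x,y}P(x,y)(g(x)-g(y))^2=2\sum_xg(x)(g-Pg)(x)\leq2M .
\end{equation}
The set $A=\{g\geq M/2\}$ has at most $2t/M$ elements. If $A=[n]$, then $M\leq2t/n$. If $|A|<d/2$, then at least half of the out-neighbors of $x_0$ lie outside $A$, and~\eqref{eq:energy} gives $M\leq16$.

Otherwise, take a shortest path $x_0,\dots,x_L$ from $x_0$ to the complement of $A$ in the underlying undirected graph. The neighborhoods of $x_0,x_3,x_6,\dots$, with index at most $L-2$, are disjoint subsets of $A$, each of size at least $d$. So $dL\leq3|A|+d\leq5|A|\leq10t/M$. By the Cauchy--Schwarz inequality along the path, \eqref{eq:energy} gives $M^2/(4dL)\leq2M$. Therefore $M^2\leq80t$.

\smallskip\noindent\emph{Edge model.} Let $\tilde P$ be the simple random walk on the nodes. Fix a directed edge $(z,z')$, and let $f(y)=\sum_{r<t}\tilde P^r(y,z)/\deg z$ have maximum $M$. From any directed edge, the expected number of visits to $(z,z')$ at times less than $t$ is at most $1+M$. We have $\sum_y\deg(y)f(y)=t$, and
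\[
\sum_{\text{edges }\{y,y'\}}(f(y)-f(y'))^2=\sum_y\deg(y)f(y)(f-\tilde Pf)(y)\leq M .
\]
If $f\geq M/2$ everywhere, then $M\leq2t/n$. Otherwise some path of length $L\leq2t/M$ leads from a maximizer of $f$ to a node where $f<M/2$. This gives $M^2/(4L)\leq M$, and so $M^2\leq8t$.
\end{proof}

\end{document}
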